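# A short proof of the rounding-error bound for mixed-precision multigrid V-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Benzaken, and Tamstorf bounded the effect of rounding on the energy-norm convergence factor of a multigrid V(1,0)-cycle whose precision varies with the level. This paper gives a short proof of their theorem, under their hypotheses and with their constants. The setting is an exactly stored Galerkin hierarchy of sparse symmetric positive definite matrices, with nonnegative full-rank interpolation, relaxation that does not increase the energy error, and a cycle that converges in exact arithmetic. One identity shows that a level with condition number $\kappa$ and unit roundoff $\dot\varepsilon$ adds at most $c\,\kappa^{1/2}\dot\varepsilon$ to the convergence bound, provided the accumulated bound does not exceed one. The constant $c$ is explicit, and there are no higher-order terms. The two-grid theorem is a special case of this estimate, and the V-cycle theorem follows by summing it over the levels.

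**Key words.** mixed precision, progressive precision, rounding error analysis, multigrid

## 1. Introduction

Low-precision arithmetic saves time, memory, and power. Multigrid is a natural place to use it, because a cycle inside iterative refinement only has to reduce the error by a modest factor. McCormick, Benzaken, and Tamstorf [3] made this precise for sparse symmetric positive definite (SPD) matrices. Their central result [3, Thm. 8.1] concerns a convergent V(1,0)-cycle on an exactly stored Galerkin hierarchy. If $\kappa^{1/2}\dot\varepsilon$ is small on the finest level and decays geometrically toward the coarsest, then rounding increases the energy convergence bound by at most an explicit multiple of its finest-level value. Their multigrid results on limiting accuracy and full multigrid rest on this theorem. The companion paper [5] treats inexactly stored matrices.

The proof in [3] has three stages. A lemma analyzes, in three cases, a two-grid cycle that rounds only in the grid transfers. A two-grid theorem then adds the other errors and arrives at a cubic polynomial in $\kappa^{1/2}\dot\varepsilon$. Finally, the computed coarse cycles are represented by perturbed error propagation matrices, with a separate estimate on the coarsest level. McCormick and Tamstorf [4] later simplified the two-grid part and added post-relaxation. They follow the deviation of each intermediate vector from its exact counterpart, which takes eleven estimates and four nested constants before post-relaxation begins. For the passage to many levels they appeal to [3].

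The proof given here replaces all three stages by one lemma. It rests on three observations.

1. The restriction error can be moved back to the fine grid. All errors committed on the way down then form a single perturbation of the fine-grid residual.
2. The coarse solver can be compared with the exact coarse cycle at the *computed* coarse right-hand side. This gives an identity, (5.7) below, that holds whether or not the coarse solver is linear.
3. A convergent solver returns a vector whose energy norm is at most twice that of the solution. The smallness hypothesis of the theorem therefore controls the computed vectors, and products of rounding errors never have to be expanded.

The algorithms, the rounding model, and the plan of adding up losses over the levels come from [3]. The bound by two is used in [4] for exact quantities. Vacek, Carson, and Soodhalter [7] compare an inexact cycle with the exact one without representing the inexact solver by a matrix, in the case where only the coarsest solve is inexact. As we recall it, the preprint [6] extends that comparison to rounding on all levels, with higher-order remainder terms. We have not been able to consult its text, and we claim no priority for the comparison itself. Unlike [4], we do not treat post-relaxation, which is not part of the theorem in [3].

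Section 2 fixes the rounding model, and Section 3 treats iterative refinement. Section 4 defines the cycles. The new proof occupies Sections 5 and 6. Section 7 treats full multigrid, and Section 8 concludes. Sections 3 and 7 are condensed versions of the arguments in [3]. They are included so that all four theorems of that paper are proved here, and the V-cycle proof does not use them.

## 2. Floating Point Estimates

There are three precisions, with unit roundoffs $\bar\varepsilon\le\varepsilon\le\dot\varepsilon$. In a precision with unit roundoff $u$, each arithmetic operation or rounding multiplies the exact result by $1+\delta$, where $|\delta|\le u$. As in [3], overflow and underflow are excluded, and the problem data and multigrid matrices are taken to be exact.

The only outside result we need is [2, Lemma 3.1]: if $ku<1$, a product of $k$ such factors differs from $1$ by at most $ku/(1-ku)$. Suppose that a sum $\sum t_i$ is evaluated so that each term undergoes at most $k$ roundings, counting the multiplication that forms it. Then

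$$
|\text{error}|\le\frac{ku}{1-ku}\sum|t_i|,\qquad\text{and}\qquad \frac{ku}{1-ku}\le\tfrac43ku\quad\text{if } ku\le\tfrac14 . \tag{2.1}
$$

Let $\|\cdot\|$ be the Euclidean norm. Let $A$ be SPD with at most $m_A$ nonzeros per row, and write $\kappa(A)=\|A\|\,\|A^{-1}\|$ and $\psi=\|\,|A|\,\|\ge\|A\|$. We measure solutions in the energy norm and right-hand sides in its dual:

$$
\|v\|_A=\|A^{1/2}v\|,\qquad \|v\|_*=\|A^{-1}v\|_A=\max_{x\ne0}\frac{\langle v,x\rangle}{\|x\|_A}.
$$

On a coarse level, $\|\cdot\|_*$ is formed with that level's matrix. Bounding $A^{\pm1/2}$ by its extreme eigenvalues gives the conversion rule

$$
\|\delta\|\le t\|v\|\quad\Longrightarrow\quad \|\delta\|_A\le t\kappa^{1/2}(A)\|v\|_A\quad\text{and}\quad\|\delta\|_*\le t\kappa^{1/2}(A)\|v\|_* . \tag{2.2}
$$

The relevant scales are $\dot\tau=\kappa^{1/2}(A)\dot\varepsilon$, $\tau=\kappa^{1/2}(A)\varepsilon$, and $\bar\tau=\kappa(A)\bar\varepsilon$.

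## 3. Convergence Theory: Iterative Refinement

One step of iterative refinement ($\mathcal{IR}$) for $Ax=b$ computes $r=Ax-b$ in $\bar\varepsilon$-precision and rounds it to $\varepsilon$-precision. An inner solver then approximates the solution of $Ay=r$, and $x\leftarrow x-y$ is formed in $\varepsilon$-precision. The following is [3, Thm. 4.1], an energy-norm counterpart of the analysis in [1]. Assume that $(m_A+1)\bar\varepsilon<1$, and put

$$
x^*=A^{-1}b,\qquad \gamma=\frac{\kappa^{1/2}(A)+\psi\|A^{-1}\|}{\kappa(A)},\qquad \bar m_A^+=\frac{m_A+1}{1-(m_A+1)\bar\varepsilon},\qquad g=\gamma(1+\varepsilon)\bar m_A^+\bar\tau .
$$

**Theorem 3.1 ($\mathcal{IR}$).** *Suppose that $\tau<1$ and that the inner solver satisfies $\|y-A^{-1}r\|_A\le\rho\|A^{-1}r\|_A$ for every $r$, with $\rho<1$. Define*

$$
\rho_{ir}=\rho+\frac{(1+2\rho)\tau+(1+\rho)g}{1-\tau},\qquad \chi=\frac{\tau+(1+\rho)g}{1-\tau}.
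$$

*Then $\|x^{(i+1)}-x^*\|_A\le\rho_{ir}\|x^{(i)}-x^*\|_A+\chi\|x^*\|_A$. If $\rho_{ir}<1$, then*

$$
\|x^{(N)}-x^*\|_A\le\rho_{ir}^N\|x^{(0)}-x^*\|_A+\frac{\chi}{1-\rho_{ir}}\|x^*\|_A . \tag{3.1}
$$

*Proof.* Write $x=x^{(i)}$, $e=x-x^*$, $E=\|e\|_A$, and $X=\|x^*\|_A$. By (2.1), $r=Ae+\delta$ with

$$
\|\delta\|\le\varepsilon\|Ae\|+(1+\varepsilon)\bar m_A^+\bar\varepsilon\,(\|b\|+\psi\|x\|).
$$

Using (2.2) and $\|x\|\le\|A^{-1/2}\|(X+E)$, we get $\|\delta\|_*\le\tau E+g(X+E)$. Since $e-y=(A^{-1}r-y)-A^{-1}\delta$,

$$
\|e-y\|_A\le F:=\rho E+(1+\rho)\bigl(\tau E+g(X+E)\bigr).
$$

Rounding $x-y$ adds at most $\tau(F+X)$. The new error is therefore at most $(F+\tau X)/(1-\tau)=\rho_{ir}E+\chi X$. A geometric series gives (3.1). ∎

## 4. Two-Grid Solver and V-cycle

Both inner solvers are built from the following scheme for $Ay=r$. It uses a relaxation matrix $M$, an interpolation matrix $P$, and a solver for the coarse matrix $A_c$.

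**Algorithm 4.1 (One level).**

1. $r'\leftarrow r$ (round the right-hand side)
2. $z\leftarrow Mr'$ (relax)
3. $s\leftarrow Az-r'$ (form the residual)
4. $r_c\leftarrow P^ts$ (restrict)
5. $y_c\leftarrow\mathrm{CoarseSolve}(r_c)$
6. $d\leftarrow Py_c$ (interpolate)
7. $y\leftarrow z-d$ (correct and return)

The hypotheses of [3] imply the following, with constants $m_A,m_P,K,\zeta\ge1$ and $\sigma$.

- **(H1)** $A$ is SPD with at most $m_A$ nonzeros per row, and $A_c=P^tAP$.
- **(H2)** $P$ is nonnegative, has full column rank, and has at most $m_P$ nonzeros per row or column. Also $\kappa^{1/2}(P^tP)\le K$.
- **(H3)** $G=I-MA$ satisfies $\|G\|_A\le1$. The error in computing $Mv$ has norm at most $\alpha_M\dot\varepsilon\|v\|$, and $(1+\dot\varepsilon)\psi\max\{\|M\|,\alpha_M\}\le\sigma$.
- **(H4)** Lines 1, 2, 3, and 7 use $\dot\varepsilon$-precision. Lines 4 and 6 use unit roundoffs at most $\zeta\dot\varepsilon$, and $r_c$ may be rounded once more with such a unit roundoff.

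Put $H=AM-I$. Interpolation preserves the energy norm, while restriction and relaxation do not increase the dual norm:

$$
\|Pv\|_A=\|v\|_{A_c},\qquad \|P^tv\|_*\le\|v\|_*,\qquad \|Hv\|_*\le\|v\|_* . \tag{4.1}
$$

The first relation is (H1), the second is its dual, and the third follows from $A^{-1}H=-GA^{-1}$.

If the arithmetic is exact and line 5 applies a matrix $S_c$, then the algorithm returns $Sr$, where

$$
S=M-PS_cP^tH,\qquad I-SA=(I-PS_cP^tA)G . \tag{4.2}
$$

The **two-grid solver** $\mathcal{TG}$ performs line 5 exactly with $S_c=B_cA_c^{-1}$, where $\|I-B_c\|_{A_c}<1$.

The **V-cycle** $\mathcal V$ uses levels $j=1,\dots,\ell$, with $A_\ell=A$ and $A_{j-1}=P_j^tA_jP_j$. Level $j$ has unit roundoff $\dot\varepsilon_j$, and its line 5 calls the cycle on level $j-1$. Level 1 returns $z$, which is Algorithm 4.1 with the coarse space $\{0\}$. Starting from $S_0=0$, formula (4.2) defines the exact cycles $S_j$. The matrices $V_j=I-S_jA_j$ are the usual error propagation matrices.

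We assume (H1)–(H4) on all levels with common constants. In particular, $\zeta$ bounds every ratio $\zeta_j=\dot\varepsilon_{j-1}/\dot\varepsilon_j$, so a transfer may use the precision of either adjacent level. As in [3], fix a positive integer $m$ and define

$$
h_j=\kappa^{-\frac1{2m}}(A_j),\qquad\theta_j=\frac{h_{j-1}}{h_j},\qquad\vartheta=\min_{2\le j\le\ell}\theta_j\zeta_j^{-1/m}.
$$

Then $\dot\tau_j=\kappa^{1/2}(A_j)\dot\varepsilon_j$ satisfies

$$
\dot\tau_{j-1}=\theta_j^{-m}\zeta_j\dot\tau_j\le\vartheta^{-m}\dot\tau_j . \tag{4.3}
$$

## 5. Convergence Theory: Two-Grid

The loss on one level will be $c\dot\tau$, where

$$
c=4+6\sigma+6m_A(1+\sigma)+12\nu,\qquad \nu=\zeta m_PK . \tag{5.1}
$$

We first record the error in each of the six floating point steps. All symbols from Algorithm 4.1 denote computed vectors.

**Lemma 5.1 (Local errors).** *If (H1)–(H4) hold and $c\dot\tau\le1$, then*

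$$
\begin{aligned}
r'&=r+\delta_1, & \|\delta_1\|&\le\dot\varepsilon\|r\|,\\
z&=Mr+\delta_2, & \|A\delta_2\|&\le2\sigma\dot\varepsilon\|r\|,\\
s&=Az-r'+\delta_3, & \|\delta_3\|&\le3m_A(1+\sigma)\dot\varepsilon\|r\|,\\
r_c&=P^t(s+\delta_4), & \|\delta_4\|&\le\tfrac83\nu\dot\varepsilon\|s\|,\\
d&=Py_c+\delta_6, & \|\delta_6\|&\le\tfrac43\nu\dot\varepsilon\|Py_c\|,\\
y&=z-d+\delta_7, & \|\delta_7\|&\le\dot\varepsilon\|z-d\|.
\end{aligned}
$$

*Proof.* Since $c\dot\varepsilon\le1$, we have $\dot\varepsilon\le\frac18$, and both $(m_A+1)\dot\varepsilon$ and $2m_P\zeta\dot\varepsilon$ are at most $\frac14$. The second form of (2.1) therefore applies below.

The bounds on $\delta_1$ and $\delta_7$ are the rounding model itself. By (H3),

$$
\|A\delta_2\|\le\psi\bigl(\|M\|+(1+\dot\varepsilon)\alpha_M\bigr)\dot\varepsilon\|r\|\le2\sigma\dot\varepsilon\|r\|,
\qquad \psi\|z\|\le\sigma\|r'\| .
$$

Hence $\|\delta_3\|\le\frac43(m_A+1)\dot\varepsilon(1+\sigma)\|r'\|$. Now use $m_A+1\le2m_A$ and $\|r'\|\le\frac98\|r\|$.

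Let $p$ be the smallest singular value of $P$, so that $\|\,|P|\,\|=\|P\|\le Kp$. Each term in line 4 undergoes at most $m_P+1\le2m_P$ roundings, so $\delta=r_c-P^ts$ has norm at most $\frac83\nu\dot\varepsilon\,p\|s\|$. Take $\delta_4=P(P^tP)^{-1}\delta$. Then $P^t\delta_4=\delta$ and $\|\delta_4\|\le\|\delta\|/p$. Likewise, $\|\delta_6\|\le\frac43\nu\dot\varepsilon\,p\|y_c\|\le\frac43\nu\dot\varepsilon\|Py_c\|$. ∎

The next lemma carries the whole argument. Its coarse solver is arbitrary and need not be linear.

**Lemma 5.2 (One level).** *Assume (H1)–(H4). Let $S$ and $S_c$ be related by (4.2), and let $\Delta\ge0$ satisfy*

$$
\|I-S_cA_c\|_{A_c}+\Delta\le1,\qquad\|I-SA\|_A+\Delta+c\dot\tau\le1 . \tag{5.2}
$$

*If the coarse solver returns $y_c$ with $\|y_c-S_cr_c\|_{A_c}\le\Delta\|r_c\|_*$, then*

$$
\|y-Sr\|_A\le(\Delta+c\dot\tau)\|r\|_* . \tag{5.3}
$$

*Proof.* Measure all vectors in units of $\|r\|_*$; if $r=0$, they all vanish. We use the bounds of Lemma 5.1 through the conversion rule (2.2), which turns $\dot\varepsilon$ into $\dot\tau$. By (5.2) and the triangle inequality,

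$$
\|S_cv\|_{A_c}\le(2-\Delta)\|v\|_*\ \text{ for all } v,\qquad \|Sr\|_A\le2-\Delta-c\dot\tau . \tag{5.4}
$$

*Down.* Since $s-Hr=A\delta_2-\delta_1+\delta_3$,

$$
\|s-Hr\|_*\le\lambda:=\bigl(1+2\sigma+3m_A(1+\sigma)\bigr)\dot\tau .
$$

Note that $c\dot\tau=2\lambda+(2+2\sigma+12\nu)\dot\tau\le1$. Thus $\|s\|_*\le1+\lambda\le\frac32$ by (4.1), and so $\|\delta_4\|_*\le4\nu\dot\tau$. With $\eta=s-Hr+\delta_4$, we have

$$
r_c=P^t(Hr+\eta),\qquad\|\eta\|_*\le\lambda+4\nu\dot\tau\le\tfrac12 . \tag{5.5}
$$

It follows from (4.1) and (5.4) that

$$
\|r_c\|_*\le1+\|\eta\|_*\le\tfrac32,\qquad\|Py_c\|_A\le2\|r_c\|_*\le3 . \tag{5.6}
$$

*Up.* Substituting (5.5) into the definition of $S$ gives the identity

$$
z-d-Sr=\delta_2-\delta_6-P(y_c-S_cr_c)-PS_cP^t\eta . \tag{5.7}
$$

Here $\|\delta_2\|_A=\|A\delta_2\|_*\le2\sigma\dot\tau$, and $\|\delta_6\|_A\le4\nu\dot\tau$ by (5.6). The last two terms together have energy norm at most

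$$
\Delta(1+\|\eta\|_*)+(2-\Delta)\|\eta\|_*=\Delta+2\|\eta\|_* .
$$

Therefore

$$
\|z-d-Sr\|_A\le\Delta+2\lambda+(2\sigma+12\nu)\dot\tau=\Delta+(c-2)\dot\tau .
$$

By (5.4), this implies $\|z-d\|_A\le2$. Hence $\|\delta_7\|_A\le2\dot\tau$, and (5.3) follows. ∎

The bounds in [3] are stated in terms of the polynomial

$$
\delta_{tg}(t)=4t+(2+\beta)\dot\mu+2t^2+(4+\beta)\dot\mu t+2\dot\mu t^2,
$$

where

$$
\dot\mu=3\zeta K\dot m_P^+t,\qquad\beta=2+3\sigma+2\dot m_A^+(1+\sigma).
$$

The parameters $\dot m_A^+$ and $\dot m_P^+$ have the form $k/(1-k\dot\varepsilon)$, maximized over the levels, with $k=m_A$ or $m_A+1$ for the first and $k=m_P$ for the second. We only need $\dot m_A^+\ge m_A$ and $\dot m_P^+\ge m_P$. For $t\ge0$ these give $\dot\mu\ge3\nu t\ge3t$, so

$$
\delta_{tg}(t)\ge4t+4\dot\mu+\bigl(3\sigma+2m_A(1+\sigma)\bigr)\dot\mu\ge ct . \tag{5.8}
$$

**Theorem 5.3 ($\mathcal{TG}$).** *Assume (H1)–(H4), $\|I-B_c\|_{A_c}<1$, and $\|(I-PB_cA_c^{-1}P^tA)G\|_A\le\rho_{tg}^*$. If $c\dot\tau\le1-\rho_{tg}^*$, then the computed result of $\mathcal{TG}$ satisfies*

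$$
\|y-A^{-1}r\|_A\le(\rho_{tg}^*+c\dot\tau)\|A^{-1}r\|_A .
$$

*In particular, if $\delta_{tg}(\dot\tau)<1-\rho_{tg}^*$, then the bound holds with the factor $\rho_{tg}^*+\delta_{tg}(\dot\tau)$, which is [3, Thm. 7.2].*

*Proof.* Apply Lemma 5.2 with $S_c=B_cA_c^{-1}$ and $\Delta=0$, and add $\|Sr-A^{-1}r\|_A\le\rho_{tg}^*\|r\|_*$. The last assertion follows from (5.8). ∎

## 6. Convergence Theory: Multigrid V-cycle

The conclusion of Lemma 5.2 has the same form as its hypothesis on the coarse solver, so the lemma can be iterated. Part (b) below is the main theorem of [3].

**Theorem 6.1 ($\mathcal V$).** *Assume (H1)–(H4) on every level, and suppose that $\|V_j\|_{A_j}\le\rho_v^*<1$ for $1\le j\le\ell$. Let $y$ be the computed result of one V-cycle for $Ay=r$, and put $\Delta_j=c(\dot\tau_1+\dots+\dot\tau_j)$.*

*(a) If $\Delta_\ell\le1-\rho_v^*$, then*

$$
\|y-A^{-1}r\|_A\le(\rho_v^*+\Delta_\ell)\|A^{-1}r\|_A .
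$$

*(b) If $\vartheta>1$ and $\delta_v:=\dfrac{\vartheta^m}{\vartheta^m-1}\,\delta_{tg}(\dot\tau_\ell)<1-\rho_v^*$, then*

$$
\|y-A^{-1}r\|_A\le(\rho_v^*+\delta_v)\|A^{-1}r\|_A .
$$

*Proof.* We claim that, for every input $r_j$, the computed cycle on level $j$ returns $y_j$ with

$$
\|y_j-S_jr_j\|_{A_j}\le\Delta_j\|r_j\|_* .
$$

This is trivial on the zero space $j=0$, with $\Delta_0=0$. Lemma 5.2 with $\Delta=\Delta_{j-1}$ carries it from level $j-1$ to level $j$, because both conditions in (5.2) follow from $\rho_v^*+\Delta_j\le1$. Adding $\|S_\ell r-A^{-1}r\|_A\le\rho_v^*\|r\|_*$ proves (a).

By (4.3) and (5.8),

$$
\Delta_\ell\le c\dot\tau_\ell\sum_{i\ge0}\vartheta^{-mi}\le\delta_v ,
$$

so (a) implies (b). ∎

**Remark 6.2 (Size of the constant).** Part (a) needs no geometric decay of the $\dot\tau_j$. Moreover, the transfer parameter $\nu$ enters $c$ additively, whereas in $\delta_{tg}$ it multiplies $m_A(1+\sigma)$.

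## 7. Convergence Theory: Full Multigrid

Let $b_{j-1}=P_j^tb_j$ and $x_j^*=A_j^{-1}b_j$. On level $j$, full multigrid ($\mathcal{FMG}$) interpolates the result $x_{j-1}$ from level $j-1$ in $\varepsilon_j$-precision, or starts from zero if $j=1$. It then obtains $x_j$ by $N$ steps of $\mathcal{IR}$, each using one V-cycle.

Assume that the hypotheses of Theorems 6.1 and 3.1 hold with each level $j$ taken as the finest. Let $\rho_{ir,j}$ and $\chi_j$ be the constants of Theorem 3.1 when $\rho$ is the V-cycle bound from Theorem 6.1. Let $m_{P_j}$ bound the number of nonzeros per row or column of $P_j$, assume that $m_{P_j}\varepsilon_j<1$, and put

$$
m_P^+=\max_j\frac{m_{P_j}}{1-m_{P_j}\varepsilon_j},\qquad\mu_j=\kappa^{1/2}(P_j^tP_j)\,m_P^+\tau_j .
$$

The following is [3, Thm. 10.1].

**Theorem 7.1 ($\mathcal{FMG}$).** *Under these assumptions, let $C,q>0$. Suppose that, for $2\le j\le\ell$, we have $\rho_{ir,j}<1$,*

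$$
\|P_jx_{j-1}^*-x_j^*\|_{A_j}\le Ch_{j-1}^q\|x_j^*\|_{A_j},
$$

*and*

$$
\rho_{ir,j}^N\bigl((\sqrt2+\mu_j)\theta_j^qCh_j^q+\mu_j\bigr)+\frac{\chi_j}{1-\rho_{ir,j}}\le Ch_j^q . \tag{7.1}
$$

*If $\|x_j-x_j^*\|_{A_j}\le Ch_j^q\|x_j^*\|_{A_j}$ holds for $j=1$, then it holds on every level.*

*Proof.* Assume the bound on level $j-1$, and write $X=\|x_j^*\|_{A_j}$ and $t=Ch_{j-1}^q=\theta_j^qCh_j^q$. The vector $P_jx_{j-1}^*$ is the energy-orthogonal projection of $x_j^*$ onto the range of $P_j$. Hence $\|x_{j-1}^*\|_{A_{j-1}}\le X$, and Pythagoras' theorem gives $\|P_jx_{j-1}-x_j^*\|_{A_j}\le\sqrt2\,tX$.

By (2.1) and (2.2), as for $\delta_6$ in Lemma 5.1, rounding in the interpolation adds at most $\mu_j\|P_jx_{j-1}\|_{A_j}\le\mu_j(1+t)X$. The initial error of $\mathcal{IR}$ is thus at most $((\sqrt2+\mu_j)t+\mu_j)X$. Now apply (3.1) and (7.1). ∎

## 8. Conclusions

The progressive-precision V-cycle theorem of [3] follows from six local rounding bounds, the identity (5.7), and a sum over the levels. The argument needs no preliminary two-grid theory, case analysis, perturbed propagation matrices, or higher-order expansion. Under (H1)–(H4), and as long as the accumulated convergence bound is at most one, each level costs at most $c\,\kappa^{1/2}(A_j)\dot\varepsilon_j$. Post-relaxation, inexactly stored matrices, overflow, and underflow lie outside this analysis, as they lie outside that of [3].
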